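# Smooth timed automata with many clocks are efficiently learnable from positive data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a probabilistic timed automaton from the strings that it generates, without labels, queries, or information about clock resets. We give a polynomial-time PAC algorithm that works for any number of clocks. It requires distinguishable states, as in the untimed case, and regular delay densities that are bounded from above and below. It also requires that each state and symbol consult one clock, and that parallel transitions reset the same clocks. If noisy parities are hard to learn, neither of these last two requirements can be dropped.

## 1 Introduction

A timed automaton [1] describes a real-time system by means of states and clocks. A log of such a system shows which events occurred and when. It does not show the states, the clocks, or the events at which a clock was reset. To learn a timed automaton from logs, one has to recover all three.

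Verwer, de Weerdt and Witteveen proved that deterministic timed automata with one clock (1-DTAs) are efficiently identifiable in the limit [2], and that this fails with more clocks [3]. Their positive result needs a labeled sample that contains a particular characteristic set. Logs, however, are random and contain no negative examples. The same authors therefore went on to study probabilistic automata and positive data [4]. In that work the clock is reset at every event, so that its value can be read off the data.

For untimed automata, learning from positive data is well understood. Probabilistic deterministic finite automata (PDFAs) are in general at least as hard to learn as noisy parities [5]. They become PAC learnable in polynomial time when their states are *distinguishable* [6–8]. Discretizing time does not transfer this result to timed automata. It yields a number of states exponential in the number of clocks, and these states need not be distinguishable even when the original ones are.

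Other passive methods for timed models give guarantees in the limit [9] or assume that the input determines the resets [10]. Hidden resets have mainly been studied with a teacher who answers queries [11–15]. Even then, the algorithms of [11–14] take exponential time in the worst case. We know of no polynomial-time guarantee for learning hidden resets from random positive data, even with one clock.

In this paper, we give such a guarantee for any number of clocks (Theorem 1). The algorithm finds states, clocks, resets, and guards, and it returns a timed automaton within total variation distance $\varepsilon$ of the target. Its running time does not depend on the number of clocks or on the precision of the guard constants. We do not assume that guards are wide, that transitions are frequent, or that each reset has a noticeable effect.

The algorithm rests on two ideas. First, random delays expose resets. The behavior after a guard changes *abruptly* as a function of the time since the last reset, but only *gradually* as a function of the time since any other event. This is a form of the regression discontinuity principle [16]. It is also a passive counterpart of the timing perturbations used to learn timers from queries [17].

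Second, the hypothesis refuses to follow a string beyond the point where its knowledge ends, as in [7] and in reliable learning [18]. This matters because later states are learned from strings on which the earlier states were inferred. A wrong guess about a rarely relevant reset could spoil the next decision, and errors could multiply with the depth of the automaton. Our reset test yields a true statement about the target whichever way it turns out, so errors only add up.

Section 2 defines the automata and Section 3 the learning model. Section 4 presents the algorithm and Section 5 proves it correct. Section 6 shows that the two structural restrictions are needed, and Section 7 concludes.

## 2 Probabilistic deterministic timed automata

A *timed string* over an alphabet $\Sigma$ is a sequence $(a_1,t_1)\dots(a_l,t_l)$ of labels $a_j\in\Sigma$ and real delays $t_j\ge0$. We write $T_j=t_1+\dots+t_j$ and $T_0=0$. As in [4], the current state determines the distribution of the next timed symbol, and the guards determine the next state.

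**Definition 1.** A *probabilistic deterministic timed automaton* (PDTA) is a tuple $\mathcal A=\langle Q,X,\Sigma,\Delta,q_0,D\rangle$, with finite sets of states $Q$, clocks $X\neq\emptyset$, and transitions $\Delta$, and a start state $q_0$.

A transition $\langle q,q',a,g,r\rangle$ has a source $q$, a target $q'$, a label $a$, a guard $g$, and a reset set $r\subseteq X$. A guard is a conjunction of interval constraints on clocks, with real constants. For every state, label, and clock valuation, exactly one transition is enabled.

For every state $q$, the distribution $D_q$ either stops, or chooses a label $a$ and then a delay with density $f_{q,a}$.

The automaton starts in $q_0$ with all clocks at $0$. In state $q$ it draws from $D_q$. If it draws $(a,t)$, it outputs this pair, adds $t$ to every clock, fires the enabled transition, and sets the clocks in $r$ to $0$. We only consider automata with finite expected output length. We write $P_{\mathcal A}$ for the distribution of the output and $q_j$ for the state after step $j$.

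We call a pair $p=(q,a)$ a *port*. An *edge* is a triple $(q,a,q')$.

**Definition 2.** A PDTA is *simple* if

- **(S1)** the guards of each port $p$ mention only one clock $x_p$, and
- **(S2)** transitions with the same source, label, and target have the same reset set.

Different ports may consult different clocks, and a transition may reset many clocks. A 1-DTA always satisfies (S1). An automaton that resets its only clock at every event satisfies both conditions.

Let $e_j=(q_{j-1},a_j,q_j)$ be the edge of step $j$. We add a *start edge* $e_0=\iota$ that resets every clock. In a simple PDTA, let $R_p$ be the set of edges that reset $x_p$. Let $\mathrm{next}_p(v)$ be the target state of $p$ when $x_p$ has value $v$. If step $j$ uses port $p$, then

$$q_j=\mathrm{next}_p(T_j-T_{i^*}),\qquad\text{where } i^*=\max\{i<j\mid e_i\in R_p\}. \tag{1}$$

*Example 1.* A client sends a request, which resets $x$, and then some reminders, which do not. A reply leads to a state *ok* if $x<0.5$, and to a state *late* otherwise. Consider the fraction of replies that lead to *late*. As a function of the time since the request, it jumps from $0$ to $1$. As a function of the time since the last reminder, it rises gradually, because the time between the request and that reminder is random.

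## 3 Efficient learning from positive data

The learner knows an upper bound on the guard constants. We choose the unit of time so that all constants are smaller than $1$. Thus $\mathrm{next}_p$ is constant on $[1,\infty)$, and we denote its value there by $\mathrm{top}_p$.

**Definition 3.** A PDTA is *$\kappa$-smooth* if every density $f_{q,a}$ is at least $1/\kappa$ on $[0,2]$, and its supremum, its mean, and its variation as a function on $[0,\infty)$ are at most $\kappa$.

Examples are exponential densities and histograms that are positive on $[0,2]$. Delays may be sharply peaked, provided that other delays occur occasionally. We will often use the following consequence of smoothness, obtained by conditioning on everything that precedes the last delay:

$$\text{for fixed } i<j,\text{ the difference } T_j-T_i \text{ has a density bounded by }\kappa. \tag{2}$$

Strings shorter than $j$ contribute nothing to this density.

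We compare states by means of *tests*. These are the following sets of timed strings:

- the set containing only the empty string;
- for each $a$ and $t$, the strings whose first symbol has label $a$ and delay at most $t$;
- for each word $w$, the strings whose first delay is at least $1$ and whose label sequence, followed by an end marker, begins with $w$.

We write $\|P-P'\|$ for the supremum of $|P(E)-P'(E)|$ over all tests $E$.

**Lemma 1.** *The probability that the output from state $q$ lies in a given test does not depend on the clock valuation.*

*Proof.* For the first two kinds of test it depends only on $D_q$. For the third kind, run the same string from $q$ under two valuations. From the end of the first delay onward, each clock is either at least $1$ in both runs or equal in both runs. Hence the runs visit the same states and give the string the same density. ∎

We call the vector $\psi_q$ of these probabilities the *signature* of $q$.

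**Definition 4.** A PDTA is *$\mu$-distinguishable* if $\|\psi_q-\psi_{q'}\|\ge\mu$ for all states $q\ne q'$.

This extends the untimed notion. A PDFA that is $\mu$-distinguishable in the sense of [7] becomes a simple, $2$-smooth, $\mu/2$-distinguishable PDTA when it is given uniform delays on $[0,2]$.

**Definition 5.** A class of PDTAs is *efficiently learnable* if there is an algorithm with the following property. It receives $n,\ell,\kappa\ge1$, numbers $\mu,\varepsilon,\delta\in(0,1)$, and independent strings from $P_{\mathcal A}$. Here $\mathcal A$ is any $\kappa$-smooth, $\mu$-distinguishable member of the class with at most $n$ states, symbols, and transitions, and with expected output length at most $\ell$. The algorithm

- runs in time polynomial in $n,\ell,\kappa,1/\mu,1/\varepsilon$, and $\log(1/\delta)$, and
- with probability at least $1-\delta$, returns a PDTA $\mathcal H$ with $d_{TV}(P_{\mathcal A},P_{\mathcal H})\le\varepsilon$.

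We write $d_{TV}$ for total variation distance. An addition or comparison of delays counts as one step.

## 4 Learning simple PDTAs efficiently

In this section we describe LEARN_PDTA, shown in Algorithm 1. It maintains a partial hypothesis, together with a record of the situations in which that hypothesis can be trusted. We call steps taken in such situations *certified*. Each round finds a frequent reason for a step not to be certified, and learns one more fact about the target. We need four properties.

**Property 1.** Polynomial time suffices to make all estimates accurate.

**Property 2.** If the recorded facts are true, then certified steps are almost always right.

**Property 3.** A jump in the estimates occurs for edges that reset a relevant clock, and never for edges that do not reset it.

**Property 4.** Every round records only true facts.

We use the parameters

$$L=\lceil4\ell/\varepsilon\rceil,\qquad N=3L^2n^5,\qquad \alpha=\frac{\varepsilon}{24N},\qquad \rho=\frac{\mu}{16},\qquad \gamma=\frac{\varepsilon}{2L}.$$

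We also set $\eta=1/K$, where $K$ is the least positive integer for which

$$\beta:=9Ln^2\kappa\eta\ \le\ \frac{\alpha\mu\varepsilon}{128L\kappa^4}. \tag{3}$$

The intervals $I_k=[k\eta,(k+1)\eta)$, for integers $k\ge0$, are called *cells*.

**The hypothesis.** The hypothesis $\mathcal H$ has a set of states $\hat Q$. Each state $q$ has an estimated signature $\mathrm{rep}(q)$. An estimate $\sigma$ *matches* $q$ if $\|\sigma-\mathrm{rep}(q)\|\le4\rho$. The ports of a new state are *closed*. An *open* port $p$ has:

- a set $\hat R_p$ of edges known to reset its clock, with $\iota\in\hat R_p$;
- a table that assigns a state to each cell, with one shared entry for all $k\ge K$;
- a threshold $h_p(e)\in\{0,\eta,\dots,1\}$ for each edge $e$, which is $1$ by default.

Thus every open port has a clock of its own. Suppose that $\mathcal H$ has read $j-1$ timed symbols along edges $\hat e_0=\iota,\hat e_1,\dots,\hat e_{j-1}$, and that step $j$ uses the open port $p$. Let

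$$i'=\max\{i<j\mid \hat e_i\in\hat R_p\}.$$

Then $\mathcal H$ moves to the table entry of the cell that contains $T_j-T_{i'}$.

**Certified steps.** At step $j$, the *age* of a position $i<j$ is $u_i=T_{j-1}-T_i$. The step is *certified* if its port $p$ is open and

$$u_i\ge h_p(\hat e_i)\qquad\text{for all } i \text{ with } i'\le i<j.$$

If the port is open and this condition fails, then the largest violating $i$ is the *blocking position*. We call the first $j-1$ timed symbols, together with the label $a_j$, the *history* of step $j$. Certification depends only on the history, and not on $t_j$.

**Obstacles.** For $j\le L$ we consider two kinds of events, called *obstacles*. In both, step $j$ is the first uncertified step, and it uses port $p$.

- $U(j,p)$: the port $p$ is closed.
- $U(j,p,i,e)$: the blocking position is $i$, its edge is $e$, and $u_i\le h_p(e)-\eta$.

As long as $|\hat Q|\le n$, there are at most $N$ obstacles.

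**The reset test.** Given a frequent obstacle $U(j,p,i,e)$, the algorithm sorts its strings by the cell of $T_j-T_i$. It then compares what follows step $j$ in nearby cells. A jump shows that $e$ resets $x_p$.

The absence of a jump does not show the opposite. It shows that *either* $e$ does not reset $x_p$, *or* the clock no longer matters in the range examined. In both cases it is safe to ignore occurrences of $e$ that are old enough. The threshold $h_p(e)$ records how old they must be.

**New states.** A cell that contains a guard constant may lead to several states, so its estimate need not be close to any signature. A port has at most $n$ such cells. The algorithm therefore creates a state from cell estimates only when $n+1$ of them agree.

**Algorithm 1.** Learning simple PDTAs from positive data: LEARN_PDTA

```
suffix(j, G) is the empirical distribution of the part after step j,
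taken over fresh strings that belong to the event G.

create the start state, with rep := suffix(0, all strings)
while some obstacle U has estimated probability ≥ 2α do
    if U = U(j,p) then
        σ := suffix(j, U and t_j ≥ 1)
        if σ matches no state then create a state with rep := σ
        open p, with R̂_p := {ι} and all thresholds equal to 1
        set all table entries of p to a state that σ matches
    else (U = U(j,p,i,e))
        h := h_p(e) − η
        for k = h/η, …, K do σ_k := suffix(j, U and T_j − T_i ∈ I_k)
        if ‖σ_k − σ_k'‖ > μ/2 for some k < k' ≤ k+n+1 then add e to R̂_p
        if e ∈ R̂_p then
            while some σ_k is within 2ρ of n+1 unmatched estimates σ_k' do
                create a state with rep := σ_k
            for every σ_k that matches a state do
                set entry k of the table of p to that state
        h_p(e) := h
estimate the distributions D_q, and return H
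```

The algorithm aborts if it would create more than $n$ states, or if a sample contains no string of the required event.

**The distributions.** For $0\le j<L$, let $V(j,q)$ be the event that the first $j$ steps exist, are certified, and lead $\mathcal H$ to $q$. A state $q$ is *frequent* if some $V(j,q)$ has estimated probability at least $2\alpha$. In that case $\hat D_q$ is the histogram of the next timed symbol, or of stopping, given this event. For each label we use $\lceil64\kappa^2/\gamma^2\rceil$ bins of width $\gamma/(8\kappa)$, and we count longer delays in the last bin. States that are not frequent stop at once. Ports that are still closed lead to the start state.

## 5 Properties of the algorithm

We now prove the four properties and combine them in Theorem 1. An estimate is *accurate* if it is within $\alpha$ for a probability, within $\rho/2$ in $\|\cdot\|$ for a suffix distribution, or within $\gamma/4$ in $d_{TV}$ for the bin probabilities of a histogram.

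**Proposition 1.** *With suitable sample sizes, LEARN_PDTA runs in polynomial time, and with probability at least $1-\delta$ all its estimates are accurate (Property 1).*

*Proof.* Each round opens a port or lowers a threshold by $\eta$. An obstacle $U(j,p,i,e)$ is empty when $h_p(e)=0$. Hence there are at most $n^2+n^2(n^3+1)K$ rounds, and polynomially many estimates in total. Each estimate uses fresh strings.

Suppose that all earlier estimates are accurate. Then a selected obstacle $U$ has probability at least $\alpha$. If it is of the first kind, then $t_j\ge1$ has conditional probability at least $1/\kappa$. If it is of the second kind, then $u_i\le h\le k\eta\le1$ on $U$. The condition $T_j-T_i\in I_k$ therefore asks $t_j$ to lie in a subinterval of $[0,2]$ of length $\eta$. So for every history $\omega\in U$,

$$\eta/\kappa\ \le\ w_k(\omega):=\Pr[T_j-T_i\in I_k\mid\omega]\ \le\ \kappa\eta. \tag{4}$$

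Thus every event on which we condition has probability at least $\alpha\eta/\kappa$.

The tests split into two families, in each of which any two sets are nested or disjoint. Hence they have bounded VC dimension. By [19], $O(\rho^{-2}\log(1/(\rho\delta')))$ strings estimate all test probabilities within $\rho/2$, with probability $1-\delta'$. Hoeffding's inequality handles the other estimates and the number of strings that fall in each event. A union bound now gives the claim with polynomial sample sizes.

The distance between two empirical distributions is computed by trying the delays and prefixes that occur in them. Strings have expected length at most $\ell$, so the expected time is polynomial. To obtain a worst-case bound, discard strings longer than $\ell/\xi$. This changes the distribution by at most $\xi$, and a sufficiently small inverse polynomial $\xi$ keeps all estimates accurate. ∎

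From now on we assume that all estimates are accurate. A cell is *clean* for port $p$ if it contains no guard constant of $p$. At most $n$ cells are not clean. On a clean cell $\mathrm{next}_p$ is constant, and we call its value the *target* of the cell. A clean cell is *correct* if its table entry equals its target. A cell $I_k$ lies *above* $h$ if $k\eta\ge h$.

**Definition 6.** The hypothesis is *sound* if its states can be identified with distinct states of $\mathcal A$, start state with start state, so that $\|\mathrm{rep}(q)-\psi_q\|\le3\rho$ for all $q\in\hat Q$, and for every open port $p$:

- **(a)** $\hat R_p\subseteq R_p$;
- **(b)** every clean cell with target $\mathrm{top}_p$ is correct;
- **(c)** for $e\in\hat R_p$, at most $n^2$ clean cells above $h_p(e)$ are incorrect;
- **(d)** for $e\in R_p\setminus\hat R_p$, every clean cell above $h_p(e)$ has target $\mathrm{top}_p$.

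**Lemma 2.** *Let $\mathcal H$ be sound. The probability that, for some $j\le L$, the first $j$ steps are certified but do not lead $\mathcal H$ to $q_j$ is at most $\beta/3$ (Property 2).*

*Proof.* Fix a history of step $j$ on which the two runs agree so far and step $j$ is certified. Consider the following events:

- $T_j-T_{i^*}$ lies in a cell that is not clean;
- $T_j-T_{i'}$ lies in a cell that is not clean or is incorrect.

The cell of $T_j-T_{i'}$ lies above $h_p(e_{i'})$, because the step is certified. By (c), the two events confine $t_j$ to at most $n^2+2n$ intervals of length $\eta$. Together they have probability at most $3n^2\kappa\eta$.

Suppose that neither occurs. Then $\mathcal H$ moves to $\mathrm{next}_p(T_j-T_{i'})$. By (a) we have $i^*\ge i'$. If $i^*=i'$, this state is $q_j$ by (1). Otherwise $e_{i^*}\in R_p\setminus\hat R_p$, and certification gives

$$T_j-T_{i'}\ \ge\ T_j-T_{i^*}\ \ge\ h_p(e_{i^*}).$$

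By (d), both automata move to $\mathrm{top}_p$. Summing over the first wrong step gives $3Ln^2\kappa\eta=\beta/3$. ∎

The bound of Lemma 2 does not depend on the number of earlier rounds. The next lemma shows that errors of this size cannot mislead the reset test.

**Lemma 3.** *Let $\mathcal H$ be sound, and suppose that the algorithm selects $U=U(j,p,i,e)$. Then the estimates of this round satisfy the following (Property 3).*

1. *If $e\in R_p$ and $I_k$ is clean with target $q'$, then $\|\sigma_k-\psi_{q'}\|\le\rho$.*
2. *If $e\notin R_p$ and $k<k'\le k+n+1$, then $\|\sigma_k-\sigma_{k'}\|\le2\rho$.*

*Proof.* Let $G_k$ be the event that $U$ occurs and $T_j-T_i\in I_k$. Let $P_k$ be the distribution of the history given $G_k$. By Lemma 1, $\sigma_k$ is within $\rho/2$ of

$$\bar\sigma_k=\mathbb E[\psi_{q_j}\mid G_k].$$

By (4), every set $B\subseteq U$ of histories satisfies

$$P_k(B)\le\kappa^2\Pr[B]/\alpha. \tag{5}$$

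*Exceptional histories.* Let $W$ be the set of histories in $U$ on which the runs of $\mathcal H$ and $\mathcal A$ differ. Let $B_k$ consist of $W$ and of the histories in $U$ for which

$$|k\eta+T_i-T_m-c|\le(n+2)\eta$$

for some position $m<j$ with $m\ne i$ and some constant $c$ of $p$. By Lemma 2 and (2),

$$\Pr[B_k]\le\beta/3+2Ln(n+2)\kappa\eta\le\beta.$$

Consider a history in $U\setminus B_k$ with $i^*\ne i$. At step $j$, the clock $x_p$ has value $(T_j-T_i)+(T_i-T_{i^*})$. This value meets no constant of $p$ while $T_j-T_i$ ranges over $I_k\cup\dots\cup I_{k+n+1}$. Moreover, when $T_j-T_i\in I_k$, it is more than $\eta$ away from every constant of $p$, and so it lies in a clean cell.

*Part 1.* We claim that $q_j=q'$ on $G_k\setminus B_k$. Since $e_i=e\in R_p$, we have $i^*\ge i$. If $i^*=i$, the claim follows from (1).

Suppose that $i^*>i$. Since $i\ge i'$, we have $e_{i^*}\in R_p\setminus\hat R_p$. Since $i$ is the largest violating position,

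$$k\eta\ \ge\ u_i\ \ge\ u_{i^*}\ \ge\ h_p(e_{i^*}).$$

Thus $I_k$ and the cell of $T_j-T_{i^*}$ are both clean and above $h_p(e_{i^*})$. By (d), $q'=\mathrm{top}_p=q_j$, which proves the claim. By (5) and (3),

$$\|\bar\sigma_k-\psi_{q'}\|\le\kappa^2\beta/\alpha\le\rho/2.$$

*Part 2.* On $U\setminus B_k$ we now have $i^*\ne i$. Hence $q_j$ is given by the same function of the history on $G_k\setminus B_k$ and on $G_{k'}\setminus B_k$. By (5),

$$\|\bar\sigma_k-\bar\sigma_{k'}\|\le2\kappa^2\beta/\alpha+d_{TV}(P_k,P_{k'}). \tag{6}$$

The distribution $P_k$ arises from weighting the histories in $U$ by $w_k$ and normalizing. The normalizing constant is at least $\alpha\eta/\kappa$. For nonnegative functions $v$ and $v'$, the total variation distance between their normalizations is at most $\int|v-v'|\,/\int v$. Hence, for every $\lambda>0$,

$$d_{TV}(P_k,P_{k'})\le\frac{\kappa}{\alpha\eta}\,\mathbb E\big[\mathbf 1_U\,|w_k-\lambda w_{k'}|\big]. \tag{7}$$

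On $U\setminus W$ the true port is $p$, so $w_k=\int_{I_k}f_p(s-u_i)\,ds$. We distinguish two cases.

If $i=j-1$, then $u_i=0$, and $w_k$ and $w_{k'}$ are constant on $U\setminus W$. Let $\lambda\le\kappa^2$ be their ratio. The integrand in (7) vanishes outside $W$ and is at most $\kappa^3\eta$ on $W$. So the right side of (7) is at most $\kappa^4\beta/\alpha$.

If $i<j-1$, take $\lambda=1$ and put $z=(k'-k)\eta$. The set $W$ contributes at most $\kappa\eta\beta$ to the expectation. By (2), $u_i$ has density at most $\kappa$. So $U\setminus W$ contributes at most

$$\eta\kappa\int_0^\infty|f_p(t)-f_p(t+z)|\,dt\ \le\ \eta\kappa^2z\ \le\ \kappa\eta\beta.$$

Here we used that $f_p$ has variation at most $\kappa$, and that $\kappa z\le\kappa(n+1)\eta\le\beta$. So the right side of (7) is at most $2\kappa^2\beta/\alpha$.

In both cases, (6) and (3) give $\|\bar\sigma_k-\bar\sigma_{k'}\|\le4\kappa^4\beta/\alpha\le\rho/2$. Adding the two estimation errors completes the proof. ∎

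**Lemma 4.** *The hypothesis is sound after every round (Property 4).*

*Proof.* It is sound initially. We use one observation throughout. Suppose that $\|\sigma-\psi_{q'}\|\le\rho$. If $q'\in\hat Q$, then $\sigma$ matches $q'$. It matches no other state, because its distance to any other representative is at least $\mu-4\rho>4\rho$.

*Opening a port.* Suppose that $t_j\ge1$ and that the two runs agree before step $j$. Then $q_j=\mathrm{top}_p$. By Lemma 2, given $U$ and $t_j\ge1$, the runs differ with probability at most $\kappa\beta/\alpha\le\rho/2$. Hence $\|\sigma-\psi_{\mathrm{top}_p}\|\le\rho$. By the observation, $\mathrm{top}_p$ is created exactly if it is new, and it fills the table. Conditions (a)–(d) hold, since all cells above $1$ have target $\mathrm{top}_p$.

*The reset test.* If $e\notin R_p$, then by Lemma 3(2) no jump is found. Hence (a) is preserved, and lowering $h_p(e)$ affects no condition.

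Now let $e\in R_p$, and suppose that some clean cell above $h$ has a target other than $\mathrm{top}_p$. The cell $I_K$ is clean and has target $\mathrm{top}_p$. So there are clean cells $I_k$ and $I_{k'}$, with $h/\eta\le k<k'\le K$, that have different targets and no clean cell between them. Then $k'\le k+n+1$, and Lemma 3(1) gives

$$\|\sigma_k-\sigma_{k'}\|\ge\mu-2\rho>\mu/2.$$

Hence $e$ is added to $\hat R_p$. Consequently, if $e$ remains outside $\hat R_p$, then (d) holds for the new threshold.

*The table.* Suppose that $e\in\hat R_p$ after the test. Then $e\in R_p$, so Lemma 3(1) applies. When a state is created, one of the $n+1$ unmatched estimates belongs to a clean cell. By the observation, the target $q'$ of that cell is not yet in $\hat Q$. The new representative is within $3\rho$ of $\psi_{q'}$, and we identify the new state with $q'$.

When the inner loop ends, each state outside $\hat Q$ is the target of at most $n$ of the clean cells examined. Otherwise there would be $n+1$ unmatched estimates within $2\rho$ of each other. Every examined clean cell whose target is in $\hat Q$ receives the correct entry. This proves (c) for $e$. A cell that was correct has its target in $\hat Q$, so it stays correct. This preserves (b), and (c) for the other edges. ∎

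**Theorem 1.** *Simple PDTAs with any number of clocks are efficiently learnable. With probability at least $1-\delta$, LEARN_PDTA returns a simple PDTA $\mathcal H$ such that:*

1. *$d_{TV}(P_{\mathcal A},P_{\mathcal H})\le\varepsilon$;*
2. *the states of $\mathcal H$ correspond to distinct states of $\mathcal A$, and a string from $P_{\mathcal A}$ visits the same states in both automata with probability at least $1-\varepsilon$;*
3. *every edge that resets the clock of a port in $\mathcal H$ also resets the clock of that port in $\mathcal A$.*

*If $\mathcal A$ is known to have one clock, then $\mathcal H$ can be given one clock.*

*Proof.* By Proposition 1 and Lemma 4, with probability at least $1-\delta$ the algorithm ends with a sound hypothesis. This gives part 3.

Call a string *good* if it has fewer than $L$ symbols, all its steps are certified, its two runs agree, and they visit only frequent states. We bound the ways in which a string from $P_{\mathcal A}$ can fail to be good.

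- It has at least $L$ symbols with probability at most $\varepsilon/4$, by Markov's inequality.
- At termination, every obstacle has probability at most $3\alpha$. If the first uncertified step $j\le L$ belongs to no obstacle, then $h_p(e)-\eta<u_i<h_p(e)$ at its blocking position. This forces $u_i>0$ and hence $i<j-1$, so (2) applies. An uncertified step among the first $L$ therefore has probability at most $N(3\alpha+\kappa\eta)\le4N\alpha$.
- A certified run goes wrong with probability at most $\beta/3$, by Lemma 2.
- A certified run enters a state that is not frequent with probability at most $3nL\alpha\le N\alpha$.

The total is at most $\varepsilon/4+5N\alpha+\beta/3$, which is less than $\varepsilon/2$. This gives part 2.

Next we show that $d_{TV}(D_q,\hat D_q)\le\gamma$ for every frequent $q$. Given the chosen event $V(j,q)$, the true state differs from $q$ with probability at most $\beta/\alpha\le\gamma/2$. Replacing $D_q$ by its histogram costs at most $\gamma/8$ for the tail, since the mean delay is at most $\kappa$. It costs at most $\gamma/8$ inside the bins, since the variation is at most $\kappa$. Estimating the bin probabilities costs $\gamma/4$.

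Now couple the two generators step by step. While they have produced the same prefix and are in the same frequent state, we can make their next draws differ with probability at most $\gamma$. A good string takes at most $L$ draws. Hence $d_{TV}(P_{\mathcal A},P_{\mathcal H})\le\varepsilon/2+L\gamma=\varepsilon$, which is part 1.

Finally, let $\mathcal A$ have one clock, so that all sets $R_p$ equal one set $R$. Replace the clocks of $\mathcal H$ by a single clock, reset on $\bigcup_p\hat R_p\subseteq R$. Consider a certified step before which all runs agree, and let $i''$ be the last reset of the new clock. Then $i'\le i''\le i^*$.

If $i''=i'$, the step is unchanged. Otherwise $e_{i''}$ and $e_{i^*}$ both lie in $R\setminus\hat R_p$. By certification, (d), and (b), both $\mathcal A$ and the new automaton move to $\mathrm{top}_p$, unless one of their clock values lies in a cell that is not clean. This adds at most $2Ln\kappa\eta\le\beta/3$ to the probability of not being good. That probability remains below $\varepsilon/4+6N\alpha=\varepsilon/2$, and the rest of the proof is unchanged. ∎

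## 6 The restrictions on guards and resets are needed

By [5], some form of distinguishability is needed even without clocks. We now show that it does not suffice once (S1) or (S2) is dropped. We adapt the parity construction of [5] by hiding the computation in the clocks.

In the *noisy parity problem*, one must find a secret $s\in\{0,1\}^d$ from independent pairs $(b,y)$. Here $b$ is uniform in $\{0,1\}^d$, and $y$ equals $\langle s,b\rangle\bmod2$ with probability $3/4$. In the *sparse* version, $s$ has $\lceil\log_2d\rceil$ ones. No polynomial-time algorithm is known for either version.

**Theorem 2.** *If two-clock PDTAs satisfying (S1) are efficiently learnable, then noisy parity is solvable in randomized polynomial time. If PDTAs satisfying (S2) are efficiently learnable, then the same holds for sparse noisy parity.*

*Proof.* Both automata consist of a chain of at most $5d$ states, two output states $o_0$ and $o_1$, and a sink that stops at once. The $m$th chain state stops with probability $m/(100d^2)$, and otherwise emits a uniform bit. Its delay is uniform on a *regular range* with probability $1-1/(20d)$, and uniform on $[0,2]$ otherwise. State $o_c$ emits $c$ with probability $3/4$ and $1-c$ otherwise, with a delay uniform on $[0,2]$, and then moves to the sink.

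These automata are $1/(100d^2)$-distinguishable. With the ranges given below, they are $\mathrm{poly}(d)$-smooth. With probability at least $1/2$, a string passes through the whole chain with only regular delays.

*Without (S2).* The chain is $C_1A_1B_1\cdots C_dA_dB_dC_{d+1}A_{d+1}$, and the clocks are $x$ and $z$. The regular range is $[0.30,0.31]$ in the states $C_r$, and $[0,0.01]$ in the others. State $C_r$ continues if $z\in[0.30,0.31]$, and state $B_r$ continues if $z\le0.02$. Both reset $z$ when they continue, and otherwise move to the sink.

For $r\le d$, state $A_r$ always moves to $B_r$. It reads $x<0.5$ as parity $0$ and $x\ge0.5$ as parity $1$. It adds $s_rb_r$ to this parity, where $b_r$ is its label, and it resets $x$ exactly if the result is $0$.

Consider a run that survives $B_r$. If $r=1$, or if $x$ was reset by $A_{r-1}$, then $A_r$ sees $x\le0.35$. Otherwise it sees $x\ge0.6$. Hence the parity is computed correctly.

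State $A_{d+1}$ moves to $o_0$ if $x<0.5$, and to $o_1$ otherwise. If at least $0.5$ time units have passed since the step of $A_d$, the result is $o_1$ for every $s$. Otherwise the result is $o_{\langle s,b\rangle}$.

*Without (S1).* The chain has $d+1$ states with regular range $[\lambda,\lambda+\lambda^2]$, where $\lambda=1/(4d)$. A clock $z$ is reset at every step and sends the run to the sink after any irregular delay. For each $r$ with $s_r=1$ there is a clock $x_r$, which step $r$ resets exactly if its label $b_r$ is $1$. At the last step of a surviving run, $x_r<(d+1)\lambda$ holds exactly if $b_r=1$. So $O(d)$ guards on these clocks and on $z$ suffice to move to $o_{\langle s,b\rangle}$.

*The reduction.* In both cases, one pair $(b,y)$ suffices to generate a string from $P_{\mathcal A}$ without knowing $s$. The passage through the chain does not depend on $s$, and $y$ is distributed as the label emitted by $o_{\langle s,b\rangle}$.

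Run the learner with $\varepsilon=\delta=1/100$, and suppose that it succeeds. Let $Z$ be the set of complete regular chain prefixes after which $\mathcal H$ does not strictly prefer the label $\langle s,b\rangle$. Under $P_{\mathcal A}$, the probability of $Z$ followed by the right label exceeds that of $Z$ followed by the wrong label by $P_{\mathcal A}(Z)/2$. Under $P_{\mathcal H}$ this difference is at most $0$. Hence $P_{\mathcal A}(Z)\le4\varepsilon$.

On a random regular prefix, $\mathcal H$ therefore predicts $\langle s,b\rangle$ with error at most $8\varepsilon$. Take a uniform $b$, and add the predictions for $b$ and for $b$ with bit $r$ flipped. The sum modulo $2$ equals $s_r$ with probability at least $0.84$. A majority vote over repeated trials recovers $s$. ∎

## 7 Conclusions

We have shown that the PAC learnability of distinguishable probabilistic automata extends to smooth, simple timed automata with hidden resets. The number of clocks, which determines whether identification in the limit is efficient [2,3], plays no role in this result. What matters is whether crossing a guard boundary has a visible effect. When it has, the randomness of the delays performs the experiments for which one would otherwise need a teacher.

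Some questions remain. We have not shown that the lower bound on the delay densities is necessary. Theorem 2 uses two clocks, so it leaves open whether (S2) can be dropped for 1-DTAs. It also leaves open the case of guards with a fixed number of clocks larger than one. Finally, our polynomial has a high degree, and a practical version would need sharper tests for jumps.

## References

1. Alur, R., Dill, D.L.: A theory of timed automata. Theoretical Computer Science **126** (1994) 183–235
2. Verwer, S., de Weerdt, M., Witteveen, C.: One-clock deterministic timed automata are efficiently identifiable in the limit. In: LATA. Volume 5457 of LNCS, Springer (2009) 740–751
3. Verwer, S., de Weerdt, M., Witteveen, C.: Polynomial distinguishability of timed automata. In: ICGI. Volume 5278 of LNAI, Springer (2008) 238–251
4. Verwer, S., de Weerdt, M., Witteveen, C.: A likelihood-ratio test for identifying probabilistic deterministic real-time automata from positive data. In: ICGI (2010)
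5. Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R.E., Sellie, L.: On the learnability of discrete distributions. In: STOC (1994) 273–282
6. Ron, D., Singer, Y., Tishby, N.: On the learnability and usage of acyclic probabilistic finite automata. Journal of Computer and System Sciences **56** (1998) 133–152
7. Clark, A., Thollard, F.: PAC-learnability of probabilistic deterministic finite state automata. Journal of Machine Learning Research **5** (2004) 473–497
8. Palmer, N., Goldberg, P.W.: PAC-learnability of probabilistic deterministic finite state automata in terms of variation distance. Theoretical Computer Science **387** (2007) 18–31
9. de Matos Pedro, A., Crocker, P.A., de Sousa, S.M.: Learning stochastic timed automata from sample executions. In: ISoLA (2012)
10. Majumdar, A., Mukherjee, S., Raskin, J.-F.: Learning event-recording automata passively. arXiv:2508.03627 (2025)
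11. An, J., Chen, M., Zhan, B., Zhan, N., Zhang, M.: Learning one-clock timed automata. In: TACAS (2020)
12. Xu, R., An, J., Zhan, B.: Active learning of one-clock timed automata using constraint solving. In: ATVA. Volume 13505 of LNCS, Springer (2022) 249–265
13. Waga, M.: Active learning of deterministic timed automata with Myhill-Nerode style characterization. In: CAV. Volume 13964 of LNCS, Springer (2023) 3–26
14. Teng, Y., Zhang, M., An, J.: Learning deterministic multi-clock timed automata. In: HSCC (2024)
15. Doveri, K., Ganty, P., Srivathsan, B.: A Myhill-Nerode characterization and active learning for one-clock timed automata. arXiv:2601.15104 (2026)
16. Thistlethwaite, D.L., Campbell, D.T.: Regression-discontinuity analysis: an alternative to the ex post facto experiment. Journal of Educational Psychology **51** (1960) 309–317
17. Bruyère, V., Garhewal, B., Pérez, G.A., Staquet, G., Vaandrager, F.W.: Active learning of Mealy machines with timers. arXiv:2403.02019 (2024)
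18. Rivest, R.L., Sloan, R.: Learning complicated concepts reliably and usefully. In: AAAI (1988)
19. Vapnik, V.N., Chervonenkis, A.Ya.: On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and its Applications **16** (1971) 264–280
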